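# The Price of Agreement in Server-Free Online Learning over Single-sided Trust Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Server-free federated learning makes two promises: users predict well on their own data, and their models agree. He, Tan, Tang, Qiu and Liu proved both for Online Push-Sum (OPS), with regret $O(\sqrt T)$ and mean-square disagreement $O(1/T)$. We determine how far the two guarantees can be improved together, over long horizons. For every strongly connected directed network, a semidefinite program gives the optimal trade-off, up to a factor arbitrarily close to $16/\pi^2$ in disagreement and a network-independent factor in regret. In terms of the diameter $D$, we also find the sharp constant. If regret may be $\lambda$ times the bound of local gradient descent, where $1\ll\lambda\ll\sqrt D$, the least disagreement attainable on all networks of diameter $D$ is
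$$
(1+o(1))\,\frac{D}{\pi^2\,T}\,\ln\frac{D}{\lambda^2}.
$$
Thus regret falls exponentially in the tolerated disagreement. On a directed ring, OPS needs disagreement $\Omega(D^2/(\lambda^2T))$ for every confusion matrix and step size.

## 1 Introduction

Federated learning without a server relies on messages between users who trust each other. He et al. [1] observed that such trust is often one-way and designed OPS for this situation. Their Theorem 2 bounds the regret that users incur on their own losses. Their Theorem 3 shows that the local models approach a common model. Both contain network constants that are bounded only by $n^{O(n)}$, where $n$ is the number of users.

Each goal is easy alone. Users who never communicate have regret $O(\sqrt T)$ each, but need not agree. Users who wait until a gradient has reached everyone agree exactly, but their regret bound becomes $O(\sqrt{DT})$. To avoid this delay, a user must react to information that others do not yet have. We therefore ask: *how much must users disagree in order to reach a given regret?*

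Our answer has three parts.

- **Every network.** We characterize the trade-off by a new algorithm and a lower bound for all algorithms (Theorem 2).
- **A sharp law.** We obtain the leading constant $1/\pi^2$ for networks of diameter $D$ (Corollary 5). In particular, network-independent regret costs disagreement $\Theta(D\log D/T)$ in the worst case.
- **A limit of OPS.** No choice of weights or constant step size lets OPS attain this law (Proposition 6).

**Notation.** An *array* $g=(g_{i,t})$ assigns a scalar or vector to each user $i$ and each round $t$ in some window. We write $\bar g_t=\frac1n\sum_i g_{i,t}$ and
$$
\langle g,x\rangle=\frac1n\sum_{i,t}g_{i,t}\cdot x_{i,t},\qquad S(g)=\sum_t\bar g_t,\qquad V(x)=\frac1n\sum_{i,t}\|x_{i,t}-\bar x_t\|^2 .
$$
Vector norms are Euclidean. Constants $C_\varepsilon$ depend only on $\varepsilon$.

## 2 Related Work

The closest works are [1] and its predecessor for doubly stochastic networks, by Zhao et al. [2]. Both bound own-loss regret and disagreement from above for one algorithm. Neither gives a lower bound on disagreement, and we know of no earlier characterization of the joint trade-off.

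Much of decentralized online learning instead charges each model with all users' losses. Wan et al. [3] obtained nearly tight bounds for that regret in terms of the spectral gap, and Yang et al. [4] extended them to compressed messages. Their regret necessarily grows with the network delay. Own-loss regret can avoid this growth, and we measure the cost of avoiding it. Costs coupling neighboring decisions appear in [5, 6], which study competitive ratios. Regret under incomplete information flow is studied in [7, 8, 9], and a single learner's trade-off between regret and movement in [10].

We borrow several ideas. Repeating a sign over a delay window, and interleaving learners, come from Weinberger and Ordentlich [7]. Increasing regularization by an observed quantity follows AdaHedge [11]. Constraints are handled by a variant of the reduction of Cutkosky and Orabona [12]. Inequality (1) is a dissipation inequality in the sense of Willems [13]. The optimality of linear responses to Gaussian inputs goes back to Radner [14].

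## 3 Problem Setting

The users form a strongly connected directed graph on $[n]$, with $n\ge2$. Let $\operatorname{dist}(j,i)$ be the length of a shortest path from $j$ to $i$, and let $D$ be its maximum. Models lie in the ball $\mathcal X\subset\mathbb R^d$ of radius $R$ about the origin.

In round $t$, user $i$ plays $x_{i,t}$ and observes its loss $f_{i,t}(\cdot\,;\xi_{i,t})$. It then sends arbitrary messages to its out-neighbors. Shared randomness is allowed. Thus $x_{i,t}$ can depend on the loss at $(j,s)$ only if
$$
(j,s)\prec(i,t),\quad\text{meaning}\quad t-s\ge\max\{1,\operatorname{dist}(j,i)\}.
$$
The regret and the total disagreement are
$$
\mathcal R_T=\max_{u\in\mathcal X}\mathbb E\sum_{i,t}\big(f_{i,t}(x_{i,t};\xi_{i,t})-f_{i,t}(u;\xi_{i,t})\big),\qquad \mathcal K_T=\frac{\mathbb E\,V(x)}{R^2}.
$$
The normalized disagreement per round is $\mathcal K_T/T$. Theorem 3 of [1] measures distances to a different center. The mean minimizes the sum of squared distances, so our lower bounds apply to that quantity too.

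**Assumption 1.** The losses are convex, the samples $\xi_{i,t}$ are independent, and $\mathbb E\|\nabla f_{i,t}(x;\xi_{i,t})\|^2\le\Gamma^2$ on $\mathcal X$.

The assumptions of [1] imply this with $\Gamma^2=G^2+\sigma^2$. Our lower bounds use noiseless linear losses, so they also hold under the assumptions of [1] with $G$ in place of $\Gamma$.

Let $K_T(\lambda)$ be the infimum of those $K$ for which some algorithm guarantees
$$
\mathcal R_T\le\lambda\, n\Gamma R\sqrt T\qquad\text{and}\qquad\mathcal K_T\le K
$$
on every instance in every dimension. Local gradient descent meets the regret requirement with $\lambda=1$. We write $\underline K(\lambda)$ and $\overline K(\lambda)$ for the lower and upper limits of $K_T(\lambda)$ as $T\to\infty$. From now on we rescale so that $R=\Gamma=1$.

## 4 Self-Damping Leader Algorithm

We first construct the matrix that replaces the confusion matrix of OPS, and then describe the algorithm.

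### 4.1 Construction of the Response Matrix

Let $L=D^2$. A matrix $H$ indexed by $[n]\times[L]$ is *causal* if $H_{aa'}=0$ unless $a'\prec a$. For $\mu>0$, let $\kappa(\mu)$ be the infimum of those $\kappa>0$ for which there exist a causal $H$ and weights $\Lambda_a\ge0$ with $\sum_a\Lambda_a\le\mu^2L$ such that
$$
\tfrac12S(g)^2+\tfrac1\kappa V(Hg)\ \le\ \langle g,Hg\rangle+\sum_a\Lambda_ag_a^2\qquad\text{for all scalar arrays }g. \tag{1}
$$
Here $g$ represents negative gradients and $Hg$ the users' response. Up to a slack controlled by $\mu$, the gain from responding must cover the usual quadratic regret term and leave a surplus proportional to the disagreement.

By a Schur complement, computing $\kappa(\mu)$ is a semidefinite program of size polynomial in $n$. The function $\kappa$ is nonincreasing. Define
$$
I(\lambda)=\int_\lambda^\infty\kappa(\mu)\,\frac{d\mu}{\mu}.
$$

### 4.2 Algorithm Description

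For $0<\beta\le\pi/2$ and $w>0$, define the potential
$$
\Phi(z,w)=\max_{\|c\|\le\beta}\{z\cdot c+w\cos\|c\|\}.
$$
The maximizer $c(z,w)$ points along $z$ and satisfies $\sin\|c\|=\min\{\|z\|/w,\sin\beta\}$. Put $h(z,w)=\cos\|c(z,w)\|$. Then
$$
\max\{\beta\|z\|,\,w\}\le\Phi(z,w)\le\beta\|z\|+w\,h(z,w). \tag{2}
$$

Fix $\varepsilon\in(0,\frac12]$ and $\mu_0\ge2$. Set $\beta=(1-\varepsilon)\pi/2$, $h_0=\cos\beta$ and $A=30/(\varepsilon h_0)$. A small constant $\zeta=\zeta(\varepsilon)$ is chosen in Appendix A.

Let $\mu_j=\mu_0e^j$, and let $J\ge0$ be the first index with $\mu_J\ge\sqrt D$. For each $j\le J$, take a nearly optimal solution $(\kappa_j,H_j,\Lambda_j)$ of (1) at $\mu_j$. By Lemma 3 below these exist, and we may require $V(H_Jg)\equiv0$.

**Algorithm 1: Self-Damping Leader (SDL).** Start with $z=0$ and $\ell=0$. For $b=0,1,\dots$, perform three steps.

1. **Set the common state.** Every user computes
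$$
j=\lfloor\ell\rfloor,\quad w=A\mu_0\sqrt T\,e^{\ell-bL/T},\quad c=c(z,w),\quad\eta=\frac{1+\varepsilon}{w\,h(z,w)}.
$$
2. **Respond for a block of $L$ rounds.** User $i$ computes $v_{i,t}=c+\eta(H_jg)_{i,t}$ and plays the projection $x_{i,t}$ of $v_{i,t}/\beta$ onto $\mathcal X$. It floods
$$
g_{i,t}=-\nabla f_{i,t}(x_{i,t};\xi_{i,t})-\nu_{i,t},
$$
where $\nu_{i,t}$ is the unit vector along $v_{i,t}/\beta-x_{i,t}$, or zero if this difference vanishes.
3. **Pause for $D$ rounds.** All users play the iterate of a separate projected gradient method. That method takes one step per pause, using the user-averaged gradients summed over the previous pause. At the end of the pause everyone knows the block's array $g$ and updates
$$
z\leftarrow z+S(g),\qquad\ell\leftarrow\ell+r,\qquad r=\min\Big\{\zeta,\ \frac{V(v)}{(1+\varepsilon)^2\kappa_j}\Big\}.
$$

The surplus in (1) pays for the increase of $w$. Each unit of disagreement therefore damps later responses. After logarithmically many levels, the users can afford to agree exactly.

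### 4.3 Regret and Disagreement Analysis

All proofs are in the appendix.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for every strongly connected network and every $\lambda\ge2C_\varepsilon$,
$$
\frac{1-\varepsilon}{4}\,I(C_\varepsilon\lambda)\ \le\ \underline K(\lambda)\ \le\ \overline K(\lambda)\ \le\ \frac{4(1+\varepsilon)}{\pi^2}\,I(\lambda/C_\varepsilon).
$$

The upper bound comes from SDL. Explicit response matrices give the following estimates.

**Lemma 3.** For every strongly connected network:

(a) $\kappa(\sqrt D)=0$, witnessed by a matrix with $V(Hg)\equiv0$.

(b) $\kappa(k)\le\big(\frac k{k-1}\big)^2\,\frac{D+k}2$ for every integer $k\ge2$.

(c) If the network, with self-loops, supports a doubly stochastic $W$ with $\|W-\mathbf 1\mathbf 1^\top/n\|_2\le\varrho\in(0,1)$, then $\kappa(1)\le1/(1-\varrho)$.

A second lower bound matches the constant $4/\pi^2$. Call $\phi:[n]\to\{0,\dots,D\}$ *admissible* if $\phi(i)\le\phi(j)+1$ for every edge $j\to i$. Define
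$$
\Delta=\max_{\phi\text{ admissible}}\ \frac1{n^2}\sum_{i,j}|\phi(i)-\phi(j)|.
$$

**Theorem 4.** For every $\varepsilon\in(0,1)$, every strongly connected network and every $\lambda>0$,
$$
\underline K(\lambda)\ \ge\ (1-\varepsilon)\,\frac{4\Delta}{\pi^2}\,\ln\frac{\Delta}{C_\varepsilon\lambda\sqrt D}.
$$
This already holds for one-dimensional linear losses fixed in advance.

**Corollary 5.** Let $D\to\infty$ and $\lambda\to\infty$ with $\lambda=o(\sqrt D)$. The suprema of $\underline K(\lambda)$ and of $\overline K(\lambda)$ over networks of diameter $D$ both equal
$$
(1+o(1))\,\frac D{\pi^2}\,\ln\frac D{\lambda^2}.
$$
For each sufficiently large fixed $\lambda$, both are $\Theta(D\log D)$.

Equivalently, in the first regime, a disagreement budget $K$ permits the regret factor $\lambda=\sqrt D\,\exp\big(-(\frac{\pi^2}2+o(1))K/D\big)$ and no better.

### 4.4 Communication and Privacy

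Unlike OPS, SDL relays gradients along trust edges, and we claim no privacy guarantee for it. Optimal response matrices depend on the topology. Those used for Corollary 5 need only $D$ and user labels for flooding. The lower bounds allow unlimited messages and full knowledge of the network, so they also apply to more restricted protocols.

## 5 Examples

### 5.1 Comparison with OPS

We consider OPS as stated in [1], without projection. With $g=-\nabla f$, each user starts from $z_i=0$ and $\omega_i=1$, plays $z_i/\omega_i$, and updates
$$
z_i\leftarrow\sum_jW_{ji}(z_j+\gamma g_{j,t}),\qquad\omega_i\leftarrow\sum_jW_{ji}\omega_j.
$$

**Proposition 6.** Fix an irreducible row-stochastic $W$ supported on the network with self-loops, and let $0<\lambda\le\Delta/(6\sqrt D)$. Suppose that for all large $T$, OPS with step size $\gamma=\gamma_T>0$ has regret at most $\lambda n\sqrt T$ on all one-dimensional linear instances. Then its worst-case disagreement satisfies
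$$
\liminf_{T\to\infty}\ \sup\mathcal K_T\ \ge\ \frac{\Delta^3}{512\,D\lambda^2}.
$$

### 5.2 Evaluation on Different Networks

**Rings and paths.** On a directed ring or a two-way path, numbering the users in order gives $\Delta\ge(n^2-1)/(3n)\ge D/3$. For large fixed $\lambda$, the optimal total disagreement is $\Theta(n\log n)$. OPS needs $\Omega(n^2)$.

**Two communities.** Take any network of diameter $D$ and users $j,i$ with $\operatorname{dist}(j,i)=D$. Replace each of these two users by a clique of $M$ copies with the same outside neighbors. The diameter remains $D$. Let $\phi$ be the distance from the first clique. Then $\Delta\ge2D(M/n)^2$, which tends to $D/2$ as $M\to\infty$. These networks are extremal in Corollary 5.

They remain extremal after adding a one-way edge from every user to every user with smaller $\phi$. Immediate communication in one direction does not reduce the leading cost.

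**Expanders.** With a constant spectral gap, Lemma 3(a,c) gives $\overline K(\lambda)=O(\log D)$ for large fixed $\lambda$. Theorem 2 is therefore finer than the diameter law.

## 6 Conclusions

The two guarantees of OPS are linked by an exponential trade-off. We characterized it on every strongly connected network and found its sharp constant in terms of the diameter. Three questions remain open: removing the factor $16/\pi^2$ on an arbitrary network, treating short horizons, and separating the roles of $G$ and $\sigma$ when $\sigma\gg G$.

## Broader Impact

This work is theoretical. It shows that requiring all users to receive nearly identical predictions has an unavoidable worst-case cost in accuracy when information travels slowly.

# Appendix

We prove the main statements first and the supporting lemmas last. Throughout, $\varepsilon\le\frac12$, and factors $1\pm O(\varepsilon)$ become $1\pm\varepsilon$ by renaming $\varepsilon$.

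In the lower bounds, an array $g$ stands for the losses $f_{i,t}(x)=-g_{i,t}\cdot x$. Replacing all losses after some round by zero does not change earlier plays. A regret guarantee therefore implies, on every initial window,
$$
\mathbb E\langle g,x\rangle\ \ge\ \|S(g)\|-\lambda\sqrt T. \tag{3}
$$

## A Proof of Theorem 2

### A.1 Upper bound

Here $C$ denotes constants depending only on $\varepsilon$. The function $h\ge h_0$ is Lipschitz in $\min\{\|z\|/w,\sin\beta\}$. We can therefore fix $\zeta\in(0,\varepsilon]$ such that, writing $h=h(z,w)$ and $h'=h(z',w')$,
$$
\|z'-z\|\le\zeta w,\quad|\ln(w'/w)|\le\zeta\quad\Longrightarrow\quad e^\zeta\max\{h/h',h'/h\}\le1+\varepsilon. \tag{4}
$$

Pad the last block and pause with zero losses. For large $T$ there are $N\le2T/L$ blocks. Hence $w\ge Ae^{-2}\mu_j\sqrt T$, which gives
$$
wh_0\ge4\mu_j\sqrt T,\qquad\eta\le\frac{\varepsilon}{2\mu_j\sqrt T}. \tag{5}
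$$
The level $j$ never exceeds $J$, because $r<1$ always and $r=0$ at level $J$.

Write $g=g^\circ+\tilde g$, where $g^\circ_{i,t}$ is the conditional mean given all earlier rounds. Then $\|g^\circ_a\|\le2$. Conditionally on the history before the block, $\mathbb E\|g_a\|^2\le4$, and the $\tilde g_a$ are orthogonal with second moments at most $1$.

Take $T$ so large that, at every level,
$$
L/T\le\zeta,\qquad\zeta w\ge4L,\qquad2\eta^2V(H_jg^\circ)\le\zeta\kappa_j. \tag{6}
$$
This is possible uniformly in $d$, by (5) and the bound $V(H_jg^\circ)\le4L\|H_j\|_2^2$.

**One block.** Let $S=S(g)$, and let primes denote values at the next block. The Hessian of $\cos\|c\|$ has radial eigenvalue $-\cos\|c\|$ and tangential eigenvalues $-\sin\|c\|/\|c\|\le-\cos\|c\|$. So this function is $\min\{h,h'\}$-strongly concave on the segment $[c,c']$. By the optimality of $c$,
$$
\begin{aligned}
\Phi'&=\big(z\cdot c'+w\cos\|c'\|\big)+S\cdot c'+(w'-w)h'\\
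&\le\Phi-\tfrac w2\min\{h,h'\}\|c'-c\|^2+S\cdot c'+(w'-w)h'\\
&\le\Phi+S\cdot c+\frac{\|S\|^2}{2w\min\{h,h'\}}+(w'-w)h'.
\end{aligned}
$$
Also $w'-w=w(e^{r-L/T}-1)\le w\big(e^\zeta r-L/(2T)\big)$. If $\|S\|\le\zeta w$, then (4) and the definitions of $r$ and $\eta$ give
$$
\Phi'-\Phi\le S\cdot c+\frac\eta2\|S\|^2+\frac{V(v)}{\eta\kappa_j}-\frac{wh_0L}{2T}. \tag{7}
$$
If $\|S\|>\zeta w$, then (7) holds after adding $\|S\|^2/(2wh_0)+e^\zeta\zeta w\le C\|S\|^2/w$ to its right side. In that case $\|S(g^\circ)\|\le2L\le\|S\|/2$, so $\|S\|\le2\|S(\tilde g)\|$. Since $\mathbb E\|S(\tilde g)\|^2\le L$, the added term contributes at most $CL/\sqrt T$ in expectation.

Apply (1) to each coordinate and multiply by $\eta$. As $V(v)=\eta^2V(H_jg)$, the first three terms on the right of (7) sum to at most
$$
\langle g,v\rangle+\eta\sum_a\Lambda_{j,a}\|g_a\|^2.
$$
The last term has conditional expectation at most $4\eta\mu_j^2L$, which is at most $wh_0L/(2T)$ by (5). Therefore
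$$
\mathbb E[\Phi'-\Phi]\le\mathbb E\langle g,v\rangle+CL/\sqrt T. \tag{8}
$$

**Regret.** Fix $u\in\mathcal X$ and one play $x$, the projection of $y=v_{i,t}/\beta$. Let $F$ be the expected loss. We have $\|\nabla F(x)\|\le1$ and $\nu\cdot(y-u)\ge\|y-x\|$, so
$$
F(x)-F(u)\le\nabla F(x)\cdot(x-u)\le(\nabla F(x)+\nu)\cdot(y-u)=g^\circ_{i,t}\cdot(u-y).
$$
By (2) and (8), the regret per user over all blocks is at most
$$
\frac1\beta\,\mathbb E\Big[\Phi_{\rm final}-\sum_{\rm blocks}\langle g,v\rangle\Big]\le\frac{(A\mu_0+C)\sqrt T}\beta.
$$
The summed average gradient of a pause has second moment at most $D^2$. It reaches everyone before the next pause, since $L\ge D$. Projected gradient descent from $0$ with step $1/(D\sqrt N)$ therefore adds at most $D\sqrt N\le\sqrt{2T}$ per user. In total, $\mathcal R_T\le C\mu_0n\sqrt T$.

**Disagreement.** By the definition of $r$ and by (6),
$$
V(v)\le(1+\varepsilon)^2\kappa_jr+(V(v)-\zeta\kappa_j)_+\le(1+\varepsilon)^2\kappa_jr+2\eta^2V(H_j\tilde g).
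$$
The increments $r$ at any one level sum to at most $1+\zeta$.

Causal matrices have zero diagonal, so (1) at the unit array $\mathbf 1_a$ gives $V(H_j\mathbf 1_a)\le\kappa_j\Lambda_{j,a}$. By orthogonality, $V(H_j\tilde g)$ has conditional expectation at most $\kappa_j\mu_j^2L$. By (5), the noise terms of all blocks contribute at most $\varepsilon^2\max_j\kappa_j$.

Projection does not increase pairwise distances, so $V(x)\le V(v)/\beta^2$. Pauses contribute nothing. Hence
$$
\mathcal K_T\le\frac{(1+\varepsilon)^4}{(1-\varepsilon)^2}\,\frac4{\pi^2}\sum_{j\le J}\kappa_j.
$$
Each $\kappa_j$ can be arbitrarily close to $\kappa(\mu_j)$, and monotonicity gives $\sum_j\kappa(\mu_j)\le I(\mu_0/e)$. Taking $\mu_0=e\lambda/C_\varepsilon$ with $C_\varepsilon$ large proves the upper bound. ∎

### A.2 Lower bound

Suppose an algorithm guarantees regret $\lambda n\sqrt T$ and disagreement $K$. Put $B=\lambda\sqrt T$. For a large constant $M=M(\varepsilon)$, now define
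$$
\mu_j=M\lambda\,e^{(1+\varepsilon)(j-2)_+},\qquad\kappa_j=(1-\varepsilon)\kappa(\mu_j),\qquad j\ge0.
$$
By Lemma 3, these are finite and only finitely many $\kappa_j$ are positive. We may assume $\kappa_0>0$. For each positive $\kappa_j$, let $\Sigma_j$ be the covariance that Lemma 7 provides for $(\kappa_j,\mu_j)$.

**The instance.** We use independent blocks $b=1,2,\dots$ of $L$ rounds. In a block of *stage* $j$, the $d$ coordinates of $g$ are independent with law $N(0,\Sigma_j/(4d))$. Let $\tau_b=\mathbb E\|S(g)\|^2$ on block $b$. Then $\mu_j^2L/2\le\tau_b\le L^2$.

Put $s_b^2=B^2+\sum_{b'\le b}\tau_{b'}$. Block $b$ belongs to stage $j(b)=\lfloor\ln(s_{b-1}/B)\rfloor$. On reaching a stage with $\kappa_j=0$, we switch to zero losses. This schedule is deterministic and independent of $d$.

Stage $j$ takes at most $L+2B^2e^{2j+2}/\mu_j^2$ rounds. The second terms sum to at most $T/2$ when $M$ is large. So the schedule fits in $T$ rounds for large $T$.

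We give the algorithm the truncated vectors $g_a\mathbf 1\{\|g_a\|\le1\}$. Its plays remain causal functions of $g$. Fix $T$ and let $d\to\infty$. Since $\mathbb E\|g_a\|^2\le\frac14$, the truncation error tends to zero in $L^1$. The expected norm of the isotropic Gaussian sum over the first $b$ blocks tends to $\sqrt{s_b^2-B^2}\ge s_b-s_0$.

Let $q_b=\mathbb E\langle g,x\rangle$ on block $b$. The plays are bounded, so averaging (3) gives
$$
\sum_{b'\le b}q_{b'}\ge s_b-s_0-B-o_d(1). \tag{9}
$$

**Summation.** Put $\psi_b=\kappa_{j(b)}/(2s_b)$. Lemma 7 with $\eta=1/(2s_b)$ gives
$$
K\ge\sum_b\Big(\psi_bq_b-\frac{\kappa_{j(b)}\tau_b}{8s_b^2}\Big).
$$
The weights $\psi_b$ are nonincreasing. Summation by parts in (9) therefore yields
$$
\sum_b\psi_bq_b\ge\sum_b\psi_b(s_b-s_{b-1})-\psi_1B-o_d(1).
$$
Now $s_b-s_{b-1}\ge\tau_b/(2s_b)$ and $\psi_1B\le\kappa_0/2$. Letting $d\to\infty$, we obtain
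$$
K\ge\sum_b\frac{\kappa_{j(b)}\tau_b}{8s_b^2}-\frac{\kappa_0}2.
$$
Within each stage, $\sum_b\tau_b/s_b^2$ is a Riemann sum for the increase of $\ln s^2$, and it tends to $2$ as $T\to\infty$. Since $\kappa_0=\kappa_1$, monotonicity gives
$$
\underline K(\lambda)\ge\frac14\sum_{j\ge2}\kappa_j\ge\frac{1-\varepsilon}{4(1+\varepsilon)}\,I(M\lambda).\qquad∎
$$

## B Proofs of Theorem 4, Corollary 5 and Proposition 6

Let $\phi$ attain $\Delta$. For $t\in[D]$, let $F_t$ be the fraction of users with $\phi(i)<t$. Define the *pulse*
$$
p_{i,t}=(1-F_t)\,\mathbf 1\{\phi(i)<t\},\qquad s:=S(p)=\sum_tF_t(1-F_t)=\Delta/2.
$$
We use $N=\lfloor T/D\rfloor$ blocks of $D$ rounds, with $g=\theta_bp$ in block $b$ and $\theta_b\in\{\pm1\}$. Put $B=\lambda\sqrt T/s$.

If $p_{j,t'}\ne0$ and $(j,t')\prec(i,t)$, then $\phi(i)\le\phi(j)+\operatorname{dist}(j,i)<t$. So a play with $\phi(i)\ge t$ cannot depend on the current sign.

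**Proof of Theorem 4.** Replace each play by its expectation over the algorithm's randomness. This preserves causality and regret on linear losses, and does not increase disagreement. We may thus assume that the plays are deterministic.

Given the earlier signs, the plays in the next block have the form $x^0+\theta y$, where $y_{i,t}=0$ whenever $\phi(i)\ge t$. Let $q=\langle p,y\rangle/s$. Averaging over a uniform sign and using Lemma 8,
$$
\mathbb E_\theta\langle g,x\rangle=sq,\qquad\mathbb E_\theta V(x)=V(x^0)+V(y)\ge sq^2. \tag{10}
$$

After $b$ blocks, let $z_b=\theta_1+\dots+\theta_b$, and let $U_b$ be the accumulated disagreement. Let $P_b$ be $B$ plus $1/s$ times the accumulated gain $\langle g,x\rangle$. By (3), $P_b\ge|z_b|$ for every choice of signs.

Use $\Phi$ with $\beta=\pi/2$, and set
$$
\rho=\frac{2(1-\varepsilon)}\pi,\qquad\rho_1=(1-\varepsilon)\rho,\qquad\alpha=2(1-\varepsilon)\rho_1^2,
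$$
$$
w_b=\frac B\rho\,e^{U_b/(\alpha s)},\qquad\Psi_b=\rho\,\Phi(z_b,w_b)-P_b.
$$
Then $\Psi_0=0$.

*Claim.* For large $T$, if $\Psi_b\ge0$, some next sign gives $\Psi_{b+1}\ge\Psi_b+\varepsilon\rho_1/(2w_b)$.

To prove this, drop the index $b$. From $\Psi\ge0$, $P\ge|z|$ and (2),
$$
(1-\varepsilon)\Phi\ge\tfrac\pi2|z|\ge\Phi-wh.
$$
Hence $u:=wh\ge\varepsilon\Phi\ge\varepsilon w$. In particular $|z|<w$ and $u=\sqrt{w^2-z^2}$. In the region $|z|<w$,
$$
\Phi=z\arcsin(z/w)+\sqrt{w^2-z^2},\qquad\Phi_{zz}=\frac1{\sqrt{w^2-z^2}},\qquad w\Phi_w=\sqrt{w^2-z^2}.
$$
Moving $z$ by at most $1$ changes $w^2-z^2$ by at most $2w+1$. This is negligible compared with $u^2\ge\varepsilon^2w^2$, because $w\ge w_0\to\infty$. So for large $T$, throughout $[z-1,z+1]$,
$$
\Phi_{zz}\ge(1-\varepsilon)/u,\qquad w\Phi_w\ge(1-\varepsilon)u.
$$
The function $\Phi$ is convex in $w$, and $w_{b+1}-w\ge wV(x)/(\alpha s)$. Together with (10), this gives
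$$
\mathbb E_\theta[\Psi_{b+1}-\Psi_b]\ge\rho_1\Big(\frac1{2u}+\frac{uq^2}\alpha\Big)-q\ge\frac1u\Big(\frac{\rho_1}2-\frac\alpha{4\rho_1}\Big)=\frac{\varepsilon\rho_1}{2u}.
$$
The second inequality minimizes over $q$. Since $u\le w$, the claim follows.

Choose the signs according to the claim. The plays are deterministic, so this sequence can be fixed in advance. As $w_b$ is nondecreasing, $\Psi_N\ge N\varepsilon\rho_1/(2w_N)$. On the other hand, (2) and $P_N\ge|z_N|$ give $\Psi_N\le\rho w_N$. Thus $w_N^2\ge\varepsilon(1-\varepsilon)N/2$, and
$$
U_N=\alpha s\ln\frac{w_N}{w_0}\ge(1-\varepsilon)^5\,\frac{4\Delta}{\pi^2}\,\ln\frac\Delta{C_\varepsilon\lambda\sqrt D}.\qquad∎
$$

**Proof of Corollary 5.** Fix $\varepsilon$ and an integer $k\ge2$. If $kC_\varepsilon\le\lambda\le\sqrt D$, Lemma 3 gives
$$
I(\lambda/C_\varepsilon)\le\Big(\frac k{k-1}\Big)^2\,\frac{D+k}2\,\ln\frac{C_\varepsilon\sqrt D}\lambda.
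$$
Insert this into Theorem 2. For the lower bound, apply Theorem 4 to the two-community networks of Section 5.2 and let the cliques grow. Take the stated limit in $D$ and $\lambda$, and then let $k\to\infty$ and $\varepsilon\to0$. For fixed $\lambda$, use $k=2$ and $\varepsilon=\frac12$. ∎

**Proof of Proposition 6.** Take independent uniform signs. The plays of OPS are linear in them. Within block $b$, the coefficient of $\theta_b$ is $\gamma y^{(b)}$, where $y^{(b)}$ is one fixed nonnegative array divided entrywise by the current weights $\omega$. Let $q_b=\langle p,y^{(b)}\rangle/s$. As in (10), block $b$ has expected gain $s\gamma q_b$ and expected disagreement at least $s\gamma^2q_b^2$.

Let $N'=\lceil8B^2\rceil$. The condition on $\lambda$ ensures $N'\le N$ for large $T$. Khintchine's inequality gives $\mathbb E|\theta_1+\dots+\theta_{N'}|\ge\sqrt{N'/2}\ge2B$. So (3) implies $\gamma\sum_{b\le N'}q_b\ge B$.

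In particular, the fixed array is positive somewhere on the support of $p$. Since $W$ is irreducible, the weights $\omega$ converge to a positive periodic sequence. Hence the averages of $q_b$ converge to some $\bar q>0$, which is independent of $\gamma$ and $T$. It follows that $\gamma\bar q\ge(1-o(1))/(8B)$. By Cauchy–Schwarz, the expected disagreement is at least
$$
(1-o(1))\,sN(\gamma\bar q)^2\ge(1-o(1))\,\frac{s^3}{64D\lambda^2}.
$$
Some choice of signs attains this value, and $s=\Delta/2$. ∎

## C Supporting Lemmas

**Proof of Lemma 3.** Cut the $L$ rounds into slots of length $m$, the last possibly shorter. Assign the slots cyclically to $k$ classes, where $(k-1)m\ge D-1$.

For a slot, let $s$ be the sum of $\bar g_t$ over it, and let $Z$ be the sum of $s$ over earlier slots of its class. Every user knows $Z$ when the slot begins. Cauchy–Schwarz over the classes gives
$$
\tfrac12S(g)^2\le\sum_{\rm slots}\big(kZs+\tfrac k2s^2\big).
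$$
Set $(Hg)_{i,t}=kZ+y_{i,t}$, with $y$ causal and linear in $g$. Then (1) holds with $\Lambda_a=\gamma/(2n)$, and hence with any $\mu^2\ge\gamma/2$, provided that on each slot
$$
\tfrac k2s^2+\tfrac1\kappa V(y)\le\langle g,y\rangle+\tfrac\gamma2\langle g,g\rangle. \tag{11}
$$

(a) Take $m=1$, $k=\gamma=D$ and $y=0$. Then (11) holds for every $\kappa>0$.

(b) Take $m=\lceil D/(k-1)\rceil$, $\gamma=k^2$ and $\delta=2(k-1)/m$. Number the rounds of a slot $1,\dots,m'$, with $m'\le m$. Each user runs
$$
y_1=0,\qquad(1+\delta)y_{t+1}=y_t+\gamma g_t.
$$
Squaring and summing gives
$$
2\gamma\sum_t\big(g_ty_t+\tfrac\gamma2g_t^2\big)\ \ge\ Y:=y_{m'+1}^2+2\delta\sum_{t=2}^{m'+1}y_t^2.
$$
Summing without squaring gives $\gamma\sum_tg_t=y_{m'+1}+\delta\sum_{t=2}^{m'+1}y_t$. By Cauchy–Schwarz, $(\gamma\sum_tg_t)^2\le(1+\delta m/2)Y=kY$. Therefore
$$
\sum_t\big(g_ty_t+\tfrac\gamma2g_t^2\big)\ge\max\Big\{\frac k2\Big(\sum_tg_t\Big)^2,\ \frac\delta\gamma\sum_{t\le m'}y_t^2\Big\}.
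$$
The user average and each user's deviation from it satisfy the same recursion. Apply the first bound to the average and the second to the deviations. Averaging the latter over users and adding gives (11) with
$$
\kappa=\frac\gamma\delta=\frac{k^2m}{2(k-1)}\le\Big(\frac k{k-1}\Big)^2\frac{D+k}2.
$$

(c) Define $Hg=y$ on the whole window by $y_1=0$ and $y_{t+1}=W^\top(y_t+g_t)$. This map is causal. Write $|\cdot|^2$ for the mean square over users. Multiplication by $W^\top$ preserves the mean and multiplies the variance by at most $\varrho^2$. Hence
$$
|y_t+g_t|^2-|y_{t+1}|^2\ge(\varrho^{-2}-1)\operatorname{Var}(y_{t+1})\ge2(1-\varrho)\operatorname{Var}(y_{t+1}).
$$
Sum over $t$ and use $|y_{L+1}|^2\ge S(g)^2$. This gives
$$
\langle g,y\rangle+\tfrac12\langle g,g\rangle\ge\tfrac12S(g)^2+(1-\varrho)V(y).\qquad∎
$$

**Lemma 7.** Let $0<\kappa<\kappa(\mu)$. There is a covariance matrix $\Sigma$ on $[n]\times[L]$, with diagonal entries at most $1$, that has the following two properties.

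1. If $g\sim N(0,\Sigma)$, then $\mathbb ES(g)^2\ge2\mu^2L$.
2. Let $g$ have independent centered Gaussian coordinates, each with covariance a positive multiple of $\Sigma$. Let each $x_a$ be a bounded function of $(g_{a'})_{a'\prec a}$ and of randomness independent of $g$. Then, for every $\eta>0$,
$$
\mathbb EV(x)\ge\kappa\Big(\eta\,\mathbb E\langle g,x\rangle-\frac{\eta^2}2\,\mathbb E\|S(g)\|^2\Big).
$$

**Proof.** Let $Q_H$ be the symmetric matrix of the quadratic form $\frac12S(g)^2+\frac1\kappa V(Hg)-\langle g,Hg\rangle$. Semidefinite duality, with both sides strictly feasible, gives
$$
\max_{\Sigma\succeq0,\ \Sigma_{aa}\le1}\operatorname{tr}(Q_H\Sigma)=\min\Big\{\sum_a\Lambda_a:\ \Lambda\ge0,\ \operatorname{diag}\Lambda\succeq Q_H\Big\}.
$$
Since $\kappa<\kappa(\mu)$, this value exceeds $\mu^2L$ for every causal $H$.

The trace is convex in $H$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. Sion's minimax theorem therefore yields a single $\Sigma$ with $\operatorname{tr}(Q_H\Sigma)\ge\mu^2L$ for all causal $H$. Taking $H=0$ proves the first property.

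For the second, fix one coordinate, and condition on the other coordinates and on the independent randomness. Let $\eta(Hg)_a$ be the $L^2$ projection of $x_a$ onto the linear span of $(g_{a'})_{a'\prec a}$. This defines a causal $H$.

The residual is a function of those variables and is orthogonal to them. Every entry of $g$ is a linear combination of those variables plus a centered Gaussian independent of them. So the residual is orthogonal to every entry of $g$. Consequently,
$$
\mathbb E\langle g,x\rangle=\eta\,\mathbb E\langle g,Hg\rangle,\qquad\mathbb EV(x)\ge\eta^2\,\mathbb EV(Hg).
$$
Combine these with $\operatorname{tr}(Q_H\Sigma)\ge0$, remove the conditioning, and sum over coordinates. ∎

**Lemma 8.** Let $p$ be the pulse of Appendix B, with $s=S(p)$. If a scalar array $y$ vanishes wherever $\phi(i)\ge t$, then $\langle p,y\rangle^2\le s\,V(y)$.

**Proof.** In round $t$, the array $y$ is supported on a fraction at most $F_t$ of the users. Cauchy–Schwarz gives $\bar y_t^2\le F_t(\operatorname{Var}(y_t)+\bar y_t^2)$, and so
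$$
(1-F_t)|\bar y_t|\le\sqrt{F_t(1-F_t)\operatorname{Var}(y_t)}.
$$
Since $\langle p,y\rangle=\sum_t(1-F_t)\bar y_t$, Cauchy–Schwarz over $t$ finishes the proof. ∎
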